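# IMPLICIT DIAGONALIZATION OF AFFINE FAMILIES OF SYMMETRIC MATRICES IN NEARLY QUADRATIC TIME AFTER ONE REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense real symmetric matrices $H(t)=H_0+t_1H_1+\dots+t_rH_r$ of order $n$ are studied, with $r$ fixed, $\|H_i\|\le1$, and $t\in[-1,1]^r$. Such families arise in the approach of Renaut and Guo [*SIAM J. Matrix Anal. Appl.*, 26 (2005), pp. 457–476] to regularized total least squares (RTLS), where the generalized SVD makes repeated solves cheap only if no shift is used. We show that after one randomized reduction, which succeeds with probability at least $1-1/n$, every member of the family can be diagonalized with backward error $\varepsilon$ at nearly the cost of a matrix-vector product. All eigenvalues, and each product with the orthogonal eigenvector matrix or its transpose, take $\tilde O(n^2\log(1/\varepsilon))$ bit operations. The eigenvector matrix is not formed. The reduction needs $\tilde O(n^{r+2}\log^{r+1}(1/\varepsilon))$ bit operations and storage. For one parameter this time is within logarithmic factors of a single classical eigendecomposition. Nothing is assumed about ranks, commutativity, or eigenvalue gaps, and fast matrix multiplication is not used. A variant in exact arithmetic and an application to RTLS are given.

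**Key words.** symmetric eigenproblem, matrix pencil, bit complexity, block Krylov sequence, regularized total least squares

**AMS subject classifications.** 65F15, 65F22, 68Q25

## 1. Introduction.

The subject of this paper is the eigenproblem for

$$H(t)=H_0+t_1H_1+\dots+t_rH_r, \tag{1.1}$$

where the $H_i\in\mathbb R^{n\times n}$ are fixed symmetric matrices and the values of $t$ arrive one after another. Each may depend on the answers to earlier ones.

An example is the RTLS problem of Golub, Hansen, and O'Leary [9] for $Ax\approx b$,

$$\min_x\ \phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}\quad\text{subject to}\quad\|Lx\|\le\delta. \tag{1.2}$$

All norms are 2-norms unless indicated. Renaut and Guo [21] characterized its solution through the smallest eigenpair of

$$B(\theta)=M+\theta N,\qquad M=[A,b]^T[A,b],\qquad N=\begin{pmatrix}L^TL&0\\0&-\delta^2\end{pmatrix}. \tag{1.3}$$

Their algorithms solve many systems with $A^TA+\theta L^TL$, each in $O(n^2)$ operations once the generalized SVD (GSVD) of $(A,L)$ is known. They observed that this saving is lost when a shift is added [21, section 3.2 and Test 4.2]. The GSVD diagonalizes by congruence, so it does not give the eigenvalues of $A^TA+\theta L^TL$. It is natural to ask whether another reduction, done once, gives the whole spectral decomposition for every $\theta$ at quadratic cost.

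A new decomposition costs $O(n^3)$ operations by classical methods. Up to logarithmic factors this can be lowered to $n^\omega$, where $\omega$ is the exponent of matrix multiplication [1]; the bound $\omega\le9/4$ was recently announced [18]. Updating formulas [10] require a modification of low rank. Projection and interpolation methods [20, 22] approximate selected eigenvalue curves. We know of no earlier method with a nearly quadratic worst-case cost for the full decomposition.

Theorem 2.7 gives such a method. For fixed $r$, normalized data, and bounded $t$, a randomized reduction of cost $n^{r+2}$ allows each $H(t)$ to be diagonalized at cost $n^2$, up to factors logarithmic in $n$ and $1/\varepsilon$. The eigenvector matrix is available through its action on vectors. The costs count bit operations, so no large numbers are hidden in them.

Several ingredients are known.

- Block Krylov sequences and their matrix recurrences come from Coppersmith [6] and Kaltofen and Villard [12].
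- Villard [23] has recently used such sequences, with dimensions halved as degrees are doubled, to compute the characteristic polynomial over a ring in $O(n^\omega)$ operations. Our schedule of block sizes is of that kind. Precomputed relations are used to lower degrees step by step in [17].
- Tabulation modulo small primes is the device of Kedlaya and Umans [13]. Applied to the characteristic polynomial of (1.1), it already yields the eigenvalues quickly after polynomial preprocessing.
- Random perturbation to separate eigenvalues is used in [1], and computing with fractional parts is the principle of scaled remainder trees [3].

The main obstacle is the eigenvectors. The Krylov matrix from which they can be recovered has about $n^3$ bits, so there is no time to read it from a table. We show that this matrix and its transpose can be applied through $O(\log n)$ modular recurrences with only about $n^2$ bits in total. These recurrences can be tabulated for all parameter values at once.

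The method is developed in section 2. Section 3 gives a variant for one parameter in exact arithmetic, with reduction cost $\tilde O(n^\omega)$ and nearly quadratic storage. Section 4 returns to (1.2).

## 2. Algorithmic development.

### 2.1. Integer formulation.

Let $n\ge2$, $r\ge1$, $\|H_i\|\le1$, and $0<\varepsilon<1$, and put

$$\beta=\lceil\log_2(4(r+1)n/\varepsilon)\rceil .$$

Real inputs are read to $O(\beta)$ bits. Costs are bit operations on a random access machine. Constants may depend on $r$, and $\tilde O$ omits powers of $\log n$ and $\log\beta$. We freely use the nearly linear cost of integer and polynomial multiplication, Chinese remaindering, reduction modulo many primes, and finding the minimal recurrence of a scalar sequence [7].

Take integers $C_1,C_2,C_3$, each sufficiently large in terms of $r$ and its predecessors, and set

$$g=C_1\beta,\qquad w=2C_2\beta,\qquad h=\lceil C_3\log_2(nw)\rceil .$$

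Round the entries of $H_i$ symmetrically to multiples of $2^{-\beta}$, obtaining $\tilde H_i$. Let $D$ be diagonal, with independent entries uniform among the multiples of $2^{-g}$ in $[0,2^{-\beta})$. For $\tau\in\mathbb Z^r$,

$$G(\tau)=2^g\Big(\tilde H_0+D+2^{-\beta}\sum_{i=1}^r\tau_i\tilde H_i\Big)$$

is a symmetric integer matrix. Its residue modulo a prime $p$ depends only on $\tau\bmod p$.

Let $\mathcal T=\{\tau\in\mathbb Z^r:|\tau_i|\le2^\beta\}$, so that $|\mathcal T|\le2^{r(\beta+2)}$. Given $t\in[-1,1]^r$, choose $\tau\in\mathcal T$ with $|t_i-2^{-\beta}\tau_i|\le2^{-\beta}$. Then

$$\|H(t)-2^{-g}G(\tau)\|\le(r+1)(n+1)2^{-\beta}\le\varepsilon/2. \tag{2.1}$$

The algorithms work on levels $k=0,\dots,\ell$, where $\ell=\lceil\log_2(2n)\rceil$. Level $k$ has depth $d_k$ and block size $n_k$:

$$d_k=2^k,\qquad n_k=h2^{\ell-k},\qquad 2n\le n_kd_k=n_0=\tilde O(n).$$

Let $\mathcal P_k$ consist of the first $6d_kw$ primes, with largest element $p_k$ and product $\Pi_k$. Then $\Pi_k\ge2^{6d_kw}$, and both $p_k$ and $\log\Pi_k$ are $\tilde O(d_kw)$.

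Draw $V_0\in\mathbb Z^{n\times n_0}$ and $U_0\in\mathbb Z^{n\times2n_0}$ with independent entries uniform on $\{0,\dots,2^{w/2}-1\}$. Let $V_k$ and $U_k$ be their first $n_k$ and $2n_k$ columns, respectively, and let $v$ be the first column of $V_0$. For large $C_2$,

$$\|G(\tau)\|\le2^w\quad\text{whenever}\quad|\tau_i|\le\max(2^\beta,p_\ell), \tag{2.2}$$

and every column of $U_0$ and $V_0$ has norm at most $2^w$.

**LEMMA 2.1.** *With probability at least $1-1/(2n)$, for every $\tau\in\mathcal T$ the eigenvalues $\lambda_j$ and orthonormal eigenvectors $q_j$ of $G(\tau)$ satisfy*

$$|\lambda_i-\lambda_j|\ge1\quad(i\ne j),\qquad|q_j^Tv|\ge1. \tag{2.3}$$

*Proof.* We use Minami's estimate [16], in the general form of [5]. If a fixed symmetric matrix is perturbed by independent diagonal entries with densities at most $\kappa$, then an interval $I$ contains two or more eigenvalues with probability at most $(\pi\kappa n|I|)^2$.

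Regard $D$ as the result of rounding down a matrix $D'$ whose diagonal entries are uniform on $[0,2^{-\beta})$. Fix $\tau$ and use $D'$ in $2^{-g}G(\tau)$. The spectrum lies in $[-r-2,r+2]$. Cover this range by $O(2^g)$ intervals of length $6\cdot2^{-g}$, so that any two points within $3\cdot2^{-g}$ share an interval. A gap below $3\cdot2^{-g}$ then has probability $O(n^22^{2\beta-g})$. Replacing $D'$ by $D$ moves each eigenvalue by at most $2^{-g}$. For large $C_1$, summation over $\mathcal T$ gives the first inequality, except with probability $1/(4n)$.

Now fix $D$. Each $q_j$ has a component of modulus at least $n^{-1/2}$. Conditioning on the other components of $v$ gives

$$\Pr(|q_j^Tv|<1)\le(2\sqrt n+1)2^{-w/2}.$$

Sum over $j$ and $\tau$, and take $C_2$ large. $\square$

### 2.2. Theoretical development.

Let $G$ be a symmetric matrix of order $n$ over a field. Let $V$ and $U$ have $\nu$ and $2\nu$ columns, and let $\mathcal K$ be the span of the columns of all $G^iV$, $i\ge0$. Call $(G,U,V)$ *regular at depth $d$* if

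- (a) $\mathcal K$ is spanned by the columns of $G^iV$, $0\le i<d$;
- (b) the only $y\in\mathcal K$ with $U^TG^iy=0$ for $0\le i<d$ is $y=0$.

The space $\mathcal K$ need not be the whole space. This is essential, because modulo small primes nothing is known about the multiplicities of $G(\tau)$.

**LEMMA 2.2.** *Let $\nu\ge2$ and $\nu d\ge2n$. Over $\mathbb F_p$, independent uniform $U,V$ give a regular triple with probability at least $1-6\cdot2^{-\nu/2}$. Over $\mathbb R$, almost all $U,V$ give a regular triple.*

*Proof.* For $y\ne0$ let $e(y)$ be the degree of the minimal polynomial of $y$ with respect to $G$. The equations $u^TG^iy=0$, $i<d$, impose $\min(e(y),d)$ independent linear conditions on $u$.

If (a) fails, some $y$ satisfies $V^TG^iy=0$ for $i<d$ but not for all $i$. Necessarily $e(y)>d$. Over $\mathbb F_p$, the probability that such a $y$ exists is at most $p^{n-\nu d}\le2^{-\nu/2}$.

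For (b), fix $V$. Vectors with $e(y)\ge d$ contribute probability at most $p^{n-2\nu d}\le2^{-\nu}$. Let $\psi$ be monic of degree $e<d$. The kernel of $\psi(G)$ on $\mathcal K$ has the dimension of $\mathcal K/\psi(G)\mathcal K$. This is at most $\nu e$, since the quotient is spanned by the columns of $G^iV$, $i<e$. There are $p^e$ choices of $\psi$, so at most $p^{(\nu+1)e}$ vectors of $\mathcal K$ have $e(y)=e$. Their total contribution is at most

$$\sum_{e\ge1}p^{(\nu+1)e-2\nu e}\le2^{2-\nu}.$$

Adding the three bounds proves the first statement.

Over $\mathbb R$ replace cardinalities by dimensions of semialgebraic sets. In the three cases the vectors $y$ form sets of dimension at most $n$, $n$, and $(\nu+1)e$. Each such $y$ imposes $\nu d$, $2\nu d$, and $2\nu e$ independent conditions, respectively. These numbers are strictly larger, so the exceptional matrices have measure zero. $\square$

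**LEMMA 2.3.** *Let $(G,U,V)$ be regular at depth $d$, and put $S_i=U^TG^iV$. From $S_0,\dots,S_{2d-1}$ one can compute, in $\tilde O(\nu^\omega d)$ field operations,*

1. *matrices $R_0,\dots,R_d$ of order $\nu$, with $R_d=I$ and*
$$\sum_{i=0}^dG^iVR_i=0; \tag{2.4}$$
2. *the series $E(z)=\hat R(z)^{-1}\bmod z^{4d}$, where $\hat R(z)=\sum_iR_iz^{d-i}$;*
3. *the matrices $S_i$ for $i<4d$.*

*Classical matrix multiplication, with $\omega=3$, may be used.*

*Proof.* Let $S(z)=\sum_iS_iz^i$. For $j\ge0$ the coefficient of $z^{d+j}$ in $S\hat R$ is $U^TG^j\sum_iG^iVR_i$. By (b), equation (2.4) is therefore equivalent to

$$S\hat R\equiv P\pmod{z^{2d}}\quad\text{for some $P$ with }\deg P<d. \tag{2.5}$$

By (a), there is a solution with $\hat R(0)=I$.

Consider the module of polynomial vectors $(x,y)$ with $Sx\equiv y\pmod{z^{2d}}$, and assign to $(x,y)$ the degree $\max(\deg x,1+\deg y)$. A reduced basis for this shifted degree can be computed in $\tilde O(\nu^\omega d)$ operations [8], [11, Theorem 1.2]. By the predictable degree property of reduced bases, an element of degree at most $d$ involves only basis vectors of degree at most $d$. Since (2.5) is solvable with $\hat R(0)=I$, the values $x(0)$ of these basis vectors span all $\nu$ dimensions. Constant linear combinations of them thus give $\hat R$ and $P$.

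Newton iteration gives $E$. Finally, (2.4) shows that $S\hat R=P$ exactly, so $S\equiv PE\pmod{z^{4d}}$. $\square$

**LEMMA 2.4.** *With probability at least $1-1/(4n)$, the triple $(G(\tau),U_k,V_k)$ is regular at depth $d_k$ modulo $p$, for all $k<\ell$, $p\in\mathcal P_k$, and $\tau\in\mathbb Z^r$.*

*Proof.* An entry of $U_0$ or $V_0$ takes a given residue with probability at most $p^{-1}(1+p2^{-w/2})$. For large $C_2$ we have $3nn_0p\le2^{w/2}$. Hence an event modulo $p$ is at most three times as likely as under the uniform distribution. By Lemma 2.2, each triple $(k,p,\tau\bmod p)$ fails with probability at most $18\cdot2^{-h/2}$. The number of triples is bounded by a fixed power of $nw$. Take $C_3$ large. $\square$

### 2.3. Algorithms.

From now on the conclusions of Lemmas 2.1 and 2.4 are assumed. The reduction tabulates the recurrence (2.4) for every level, prime, and residue of $\tau$. Each level supplies the input for the next.

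**ALGORITHM 1 (Reduction).** *For $k=0,\dots,\ell-1$ and each $\tau\in\{0,\dots,p_k-1\}^r$ do the following.*

1. Find the integer matrices $S_i=U_k^TG(\tau)^iV_k$, $i<2d_k$. If $k=0$, multiply directly. Otherwise read the table entries $(k-1,p,\tau\bmod p)$ for $p\in\mathcal P_{k-1}$, and apply Chinese remaindering to the leading $2n_k\times n_k$ blocks of their $S_i$.
2. For each $p\in\mathcal P_k$ with $p>\max_i\tau_i$, apply Lemma 2.3 modulo $p$. Store its output as entry $(k,p,\tau)$.

**LEMMA 2.5.** *Algorithm 1 is correct, and uses $\tilde O(n^{r+2}w^{r+1})$ bit operations and bits of storage with classical matrix multiplication.*

*Proof.* Level $k-1$ stores $S_i$ for $i<4d_{k-1}=2d_k$. By (2.2) the integer entries of these matrices have modulus at most $2^{(4d_{k-1}+1)w}<\Pi_{k-1}/2$. Step 1 thus recovers them exactly.

For one $\tau$, Chinese remaindering and reduction modulo the new primes cost $\tilde O(n_k^2d_k^2w)$. The calls to Lemma 2.3 cost $\tilde O(d_kw\cdot n_k^3d_k)$, which also covers the direct products when $k=0$. There are $\tilde O((d_kw)^r)$ values of $\tau$. Level $k$ therefore costs

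$$\tilde O(n_k^3d_k^{r+2}w^{r+1})=\tilde O(n^3d_k^{r-1}w^{r+1}).$$

Sum over $k$, using $d_k=O(n)$. $\square$

Now let $\tau\in\mathcal T$ be given, and write $G=G(\tau)$. For each $k<\ell$, read the entries $(k,p,\tau\bmod p)$, $p\in\mathcal P_k$. Chinese remaindering gives polynomial matrices $R^{(k)}(s)=\sum_iR_i^{(k)}s^i$, $\hat R^{(k)}$, and $E^{(k)}$ over $\mathbb Z/\Pi_k\mathbb Z$, with $R^{(k)}$ monic of degree $d_k$ and

$$\sum_{i=0}^{d_k}G^iV_kR_i^{(k)}\equiv0\pmod{\Pi_k}. \tag{2.6}$$

Level $k$ has $O(n_k^2d_k)$ coefficients of $\tilde O(d_kw)$ bits each. Since $n_k^2d_k^2=\tilde O(n^2)$, the entire assembly costs $\tilde O(n^2w)$.

Two passes use these recurrences. The first applies the transposed Krylov matrix exactly.

**ALGORITHM 2 (Forward pass).** *Given $f\in\mathbb Z^n$ with $\|f\|\le2^w$, set $Y=V_0^Tf$. For $k=0,\dots,\ell-1$ do the following.*

1. Over $\mathbb Z/\Pi_k\mathbb Z$ compute
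$$Y\leftarrow(E^{(k)})^T\big((\hat R^{(k)})^TY\bmod z^{d_k}\big)\bmod z^{2d_k}.$$
2. Lift the coefficients to integers of least modulus, and keep the first $n_{k+1}$ components.

*Return the first component of $Y$.*

The second pass applies the Krylov matrix itself. The coefficients of its input are long, and the short result arises by cancellation. We therefore work modulo $\mathbb Z^n$, which allows precision to be discarded at every level. For a polynomial vector $c(s)=\sum_ic_is^i$ with $n_k$ components, write

$$V_k\circ c=\sum_iG^iV_kc_i .$$

**ALGORITHM 3 (Backward pass).** *Given a scalar polynomial of degree less than $n$, append zeros to form a polynomial vector $c$ with $n_\ell$ components. For $k=\ell-1,\dots,0$ do the following.*

1. Append zeros to obtain $n_k$ components. Round $\Pi_kc$ to an integer polynomial vector $C$.
2. Over $\mathbb Z/\Pi_k\mathbb Z$ divide: $C=R^{(k)}a+C'$ with $\deg C'<d_k$.
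3. Lift the coefficients of $C'$ to $[0,\Pi_k)$ and set $c=C'/\Pi_k$.

*Return the representative of $V_0c$ modulo $\mathbb Z^n$ in $[-1/2,1/2)^n$.*

**LEMMA 2.6.**

1. *Algorithm 2 gives the integers $v^TG^if$, $0\le i<2n$.*
2. *Suppose the input $c$ of Algorithm 3 has binary fractions of $O(nw)$ bits as coefficients, and $\|c(G)v\|\le1/4$. Then the output is within $2^{-w}$ of $c(G)v$.*
3. *Each algorithm takes $\tilde O(n^2w)$ bit operations.*

*Proof.*

1. We claim that on entry to level $k$, $Y$ is the truncation of $Y_\infty=\sum_iV_k^TG^if\,z^i$ to $i<d_k$. This holds for $k=0$. By symmetry of $G$, the coefficient of $z^{d_k+j}$ in $(\hat R^{(k)})^TY_\infty$ is the transpose of the left side of (2.6), multiplied by $G^jf$. It vanishes modulo $\Pi_k$ for $j\ge0$. Step 1 therefore gives the first $2d_k$ coefficients of $Y_\infty$ modulo $\Pi_k$. Their entries have modulus at most $2^{(2d_k+1)w}<\Pi_k/2$, so the lift is exact. The claim follows by induction, and $d_\ell\ge2n$.

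2. On entry to level $k$, $\deg c<2d_k$. Appending zeros does not change the represented vector, because $V_{k+1}$ consists of the first columns of $V_k$. Rounding alters at most $n_0$ scalar coefficients, each by at most $1/\Pi_k$. It thus changes $V_k\circ c$ by at most
$$n_02^{2d_kw}/\Pi_k\le2^{-3w}.$$
By (2.6), $V_k\circ(R^{(k)}a)\equiv0\pmod{\Pi_k}$. Consequently
$$V_k\circ(C/\Pi_k)-V_k\circ(C'/\Pi_k)\in\mathbb Z^n .$$
The final $c$ is constant, and $V_0c$ differs from the required vector by an integer vector and an error of norm at most $\ell2^{-3w}$. The assumed bound $1/4$ ensures that the correct representative is chosen.

3. The division in Algorithm 3 uses the stored inverse. Indeed,
$$z^{d_k-1}a(1/z)\equiv E^{(k)}(z)\,z^{2d_k-1}C(1/z)\pmod{z^{d_k}}.$$
In both algorithms, level $k$ therefore needs two products of a polynomial matrix with a polynomial vector. These comprise $O(n_k^2)$ scalar products of degree $O(d_k)$, with coefficients of $\tilde O(d_kw)$ bits. Their cost is $\tilde O(n_k^2d_k^2w)=\tilde O(n^2w)$. The roundings and the products with $V_0$ and $V_0^T$ cost no more. $\square$

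### 2.4. Recovery of the eigenpairs.

Two results on polynomials are needed.

- *Factorization* [19]. Let $P$ be monic of degree $n$ with zeros in the unit disk, and let $J\ge n\log_2n$. Numbers $z_j$ with $\|P-\prod_j(s-z_j)\|_1\le2^{-J}\|P\|_1$ can be computed in $\tilde O(nJ)$ bit operations. Here $\|\cdot\|_1$ is the sum of the moduli of the coefficients.
- *Evaluation* [14]. A polynomial of degree at most $n$ with coefficients bounded by $2^J$ can be evaluated, with error $2^{-J}$, at $n$ points of modulus at most $2^w$ in $\tilde O(n(J+nw))$ bit operations. The inputs are needed to $O(J+nw+n\log n)$ bits.

**THEOREM 2.7.** *Fix $r\ge1$. Let $H_0,\dots,H_r$ be real symmetric matrices of order $n\ge2$ with $\|H_i\|\le1$, and let $0<\varepsilon<1$. A randomized reduction using $\tilde O(n^{r+2}\beta^{r+1})$ bit operations and storage has the following property with probability at least $1-1/n$.*

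*Simultaneously for all $t\in[-1,1]^r$, there are an orthogonal matrix $Q(t)$ and a diagonal matrix $\Lambda(t)$ with*

$$\|H(t)-Q(t)\Lambda(t)Q(t)^T\|\le\varepsilon,$$

*such that deterministic algorithms using the tables compute*

1. *$\Lambda(t)$ in $\tilde O(n^2\beta)$ bit operations;*
2. *$Q(t)f$ and $Q(t)^Tf$, with error at most $\varepsilon$, in $\tilde O(n^2\beta)$ bit operations for any $f$ with $\|f\|\le1$.*

*Proof.* The reduction consists of Algorithm 1 and a random choice of $4nw$ distinct auxiliary primes among the first $48n^2w$ primes. Its cost follows from Lemma 2.5.

Given $t$, choose $\tau$ as in (2.1) and assemble (2.6). Order the eigenvalues of $G$ increasingly, and choose the signs of the eigenvectors so that $\gamma_j=q_j^Tv\ge1$. Put $Q(t)=[q_1,\dots,q_n]$ and $\chi(s)=\det(sI-G)$. By (2.3), $|\chi'(\lambda_j)|\ge1$.

*Characteristic polynomial.* Algorithm 2 with $f=v$ gives $\mu_i=v^TG^iv$ for $i<2n$. The integer

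$$\Delta=\det(\mu_{i+j})_{0\le i,j<n}=\prod_j\gamma_j^2\prod_{i<j}(\lambda_i-\lambda_j)^2 \tag{2.7}$$

is nonzero and at most $2^{3n^2w}$. It thus has at most $3n^2w$ prime divisors. The probability that at least half of the auxiliary primes divide it is at most

$$\binom{4nw}{2nw}16^{-2nw}\le2^{-4nw}.$$

Summed over $\mathcal T$, this is below $1/(4n)$. Together with Lemmas 2.1 and 2.4, this gives the stated probability of success.

For each auxiliary prime $p$, compute the minimal recurrence of $(\mu_i)$ modulo $p$. It has degree $n$ exactly when $p\nmid\Delta$, and then it equals $\chi\bmod p$. At least $2nw$ primes qualify, and the coefficients of $\chi$ are bounded by $2^{n(w+1)}$. Chinese remaindering recovers $\chi$. The total cost is $\tilde O(n^2w)$.

*Eigenvalues.* Factor $2^{-nw}\chi(2^ws)$ approximately, with $J\ge n(w+3)$. Its zeros $x_j=2^{-w}\lambda_j$ lie in $[-1,1]$ and are at least $2^{-w}$ apart. Evaluation at $x_j$ gives $\prod_i|x_j-z_i|\le2^{n-J}$. Hence each $x_j$ has a computed zero within $2^{-w-2}$. These $n$ disks are disjoint, so each contains exactly one computed zero, say $z_j$. The others are at least $2^{-w-1}$ from $x_j$, whence

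$$|x_j-z_j|\le2^{n(w+2)-J}.$$

For any fixed constant $K$, we therefore obtain all $\lambda_j$ to $Knw$ bits in $\tilde O(n^2w)$ operations. Let $\Lambda(t)$ contain the computed values of $2^{-g}\lambda_j$, rounded with total error at most $\varepsilon/2$. With (2.1), this proves the backward error bound and statement 1.

*Products with $Q^T$.* Round $2^{w-1}f$ to an integer vector. After rescaling, the effect of this rounding is less than $\varepsilon/2$. We may thus assume that $f$ is admissible for Algorithm 2. Write

$$v^T(sI-G)^{-1}f=\sum_j\frac{\gamma_j\,q_j^Tf}{s-\lambda_j}=\frac{a_f(s)}{\chi(s)}.$$

The integer polynomial $a_f$ is the polynomial part of $\chi(s)\sum_{i<n}(v^TG^if)s^{-i-1}$. It is found by Algorithm 2 and one multiplication, and its coefficients have $O(nw)$ bits. Taking residues gives

$$\gamma_j^2=\frac{a_v(\lambda_j)}{\chi'(\lambda_j)},\qquad q_j^Tf=\frac{a_f(\lambda_j)}{\gamma_j\chi'(\lambda_j)}. \tag{2.8}$$

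All quantities here are bounded by $2^{O(nw)}$. All divisors, and the arguments of the square roots, have modulus at least one. Multipoint evaluation with $J=O(nw)$ therefore gives $Q^Tf$ to the required accuracy in $\tilde O(n^2w)$ operations. It also gives $\gamma_j$ and $\chi'(\lambda_j)$ to any fixed multiple of $nw$ bits.

*Products with $Q$.* For $\|f\|\le1$ define

$$c(s)=\sum_j\frac{f_j}{8\gamma_j\chi'(\lambda_j)}\prod_{i\ne j}(s-\lambda_i). \tag{2.9}$$

Then $c(\lambda_j)=f_j/(8\gamma_j)$, and so $c(G)v=Qf/8$.

Compute (2.9) by adding the corresponding partial fractions in a balanced binary tree. At a node with $e$ leaves, the numerator and denominator have coefficient sums at most $2^{O(ew)}$, and incoming errors are amplified by at most a factor of that size. Along a path to the root the amplification is $2^{O(nw)}$. Fixed-point arithmetic with $O(nw)$ bits thus gives the coefficients of $c$ within $2^{-(n+2)w}$, at cost $\tilde O(n^2w)$.

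These errors change $c(G)v$ by at most $n2^{nw}2^{-(n+2)w}\le2^{-w}$. Lemma 2.6 applies, and eight times the output of Algorithm 3 is within $16\cdot2^{-w}$ of $Qf$. Since $w$ is a large constant multiple of $\beta$, statement 2 follows. $\square$

**REMARK 2.1.** *The success event covers all $t$ and $f$, so they may be chosen adaptively. For a scalar function $F$ and $\bar H=Q\Lambda Q^T$, the vector $F(\bar H)f=QF(\Lambda)Q^Tf$ needs two products and $n$ scalar evaluations. Shifted inverses, exponentials, square roots, and spectral projectors of a matrix within $\varepsilon$ of $H(t)$ are thus applied at nearly quadratic cost. The products contribute an error $O(\varepsilon\|F(\Lambda)\|\|f\|)$.*

## 3. Computational considerations.

### 3.1. One parameter in exact arithmetic.

For $r=1$, the cubic size of the tables comes from treating both the parameter and the length of the numbers. If real operations have unit cost, interpolation in $t$ can replace Chinese remaindering.

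**THEOREM 3.1.** *Let $H(t)=H_0+tH_1$ be real symmetric, with simple eigenvalues for at least one $t$. There is a randomized reduction using $\tilde O(n^\omega)$ real operations and storing $O(n^2\log n)$ numbers such that, with probability one, the following holds for all but at most $n(n-1)$ real values of $t$.*

*The characteristic polynomial of $H(t)$ is computed in $\tilde O(n^2)$ operations. Given its zeros, and after $n$ square roots, an orthogonal eigenvector matrix and its transpose are each applied exactly in $\tilde O(n^2)$ operations.*

*Proof.* Take $h=2$ and let $U_0,V_0$ be standard Gaussian. At level $k$ use the nodes $\tau=0,\dots,4d_k-1$. By Lemma 2.2, all triples $(H(\tau),U_k,V_k)$ are almost surely regular at depth $d_k$.

At each node, Lemma 2.3 gives a recurrence and the matrices $U_k^TH(\tau)^iV_k$, $i<4d_k$. These are polynomials in $\tau$ of degree at most $i$. Fast interpolation and evaluation supply their values at the nodes of level $k+1$. Level $k$ costs $\tilde O(n_k^\omega d_k^2)$, which is $\tilde O(n^\omega)$, and stores $O(n_k^2d_k^2)=O(n^2)$ numbers.

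Run Algorithm 2 with $t$ as an indeterminate. At level $k$, evaluate the vectors $V_k^TH(t)^if$, $i<d_k$, at the nodes, extend each sequence by its recurrence, and interpolate. This costs $\tilde O(n_k^2d_k^2)$. Evaluating the final polynomials at the given $t$ yields

$$f\mapsto\big(v^TH(t)^if\big)_{i<2n}$$

by a program linear in $f$, of length $\tilde O(n^2)$. The transposition principle [4, Chapter 13] states that a linear program can be transposed with additional cost at most proportional to the numbers of its inputs and outputs. Hence $c\mapsto c(H(t))v$ has the same cost bound.

The determinant (2.7), formed for $H(t)$, is a polynomial in $t$ of degree at most $n(n-1)$. By the hypothesis it is almost surely not identically zero. Away from its zeros, the minimal recurrence of $v^TH(t)^iv$ is the characteristic polynomial, and (2.8) and (2.9) apply exactly. $\square$

### 3.2. Summary of the costs.

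Table 3.1 omits logarithmic factors in $n$ and $1/\varepsilon$. For Theorems 2.7 and 3.1, the last column covers the eigenvalues (the characteristic polynomial in Theorem 3.1) and one product with $Q$ or $Q^T$.

TABLE 3.1. *Costs for dense matrices of order $n$.*

| Method | Unit | Reduction | Storage | Each $t$ |
|---|---|---|---|---|
| New classical decomposition | bit | none | $n^2$ | $n^3$ |
| New fast decomposition [1] | bit | none | at most $n^\omega$ | $n^\omega$ |
| Theorem 2.7, $r=1$ | bit | $n^3$ | $n^3$ | $n^2$ |
| Theorem 2.7, fixed $r$ | bit | $n^{r+2}$ | $n^{r+2}$ | $n^2$ |
| Theorem 3.1 | real operation | $n^\omega$ | $n^2$ | $n^2$ |

## 4. Application to regularized total least squares.

Global methods for (1.2), such as that of Beck, Ben-Tal, and Teboulle [2], have cubic cost for each dense problem when classical factorizations are used. One reduction of the pair $(A,L)$ now serves all right-hand sides and constraint parameters in a prescribed range.

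Lampe and Voss [15] showed that the smallest eigenvalue of (1.3) can be multiple. The argument below allows this, and does not require the infimum $\phi_*$ of (1.2) to be attained. In this section $\tilde O$ also omits powers of $\log m$.

**THEOREM 4.1.** *Let $A\in\mathbb R^{m\times n}$, let $L$ have at most $m$ rows, and suppose $\|A\|,\|L\|\le1$. Let $0<\varepsilon<1/2$, and let all data be binary fractions of $O(\beta)$ bits. After a randomized reduction of $(A,L)$ costing $\tilde O(mn^2\beta+n^3\beta^2)$ bit operations, the following holds with probability at least $1-1/n$.*

*For every $b$ with $\|b\|\le1$ and every $\delta\in[\varepsilon,1/\varepsilon]$, a rational vector $x$ with*

$$\|Lx\|\le\delta,\qquad\phi(x)\le\phi_*+\varepsilon$$

*can be computed in $\tilde O(mn\beta+n^2\beta^2+n\beta^3)$ bit operations.*

*Proof.* We may take $\varepsilon$ to be a power of two. Put $\Theta=2\varepsilon^{-2}$, and let $\eta$ be a sufficiently high fixed power of $\varepsilon$. Apply Theorem 2.7 to $H_0=A^TA/\Theta$ and $H_1=L^TL$, with tolerance $\eta'=\eta^2$. Given $b$, form $A^Tb$ and $b^Tb$ once.

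Let $\rho(\theta)$ be the smallest eigenvalue of $B(\theta)$. Testing with $(x^T,-1)^T$ for feasible $x$ shows that $\rho(\theta)\le\phi_*$ for $\theta\ge0$.

*An approximate eigenvector.* For $\theta\in[0,\Theta]$, Theorem 2.7 at $t=\theta/\Theta$ gives $\Lambda$ and $z\approx Q^TA^Tb$. In the basis $\operatorname{diag}(Q,1)$, the matrix $B(\theta)$ is within $O(\Theta\eta')$ of

$$Z=\begin{pmatrix}\Theta\Lambda&z\\z^T&b^Tb-\theta\delta^2\end{pmatrix},\qquad\|Z\|=O(\varepsilon^{-4}).$$

For a trial value $\sigma$, first check whether some $\Theta\Lambda_{jj}\le\sigma+\eta'$. If so, a coordinate vector has Rayleigh quotient at most $\sigma+\eta'$. Otherwise compute, within $\eta'$, the Schur complement of $\Theta\Lambda-\sigma I$ in $Z-\sigma I$.

If the computed value exceeds $\eta'$, then $Z-\sigma I$ is positive definite. If it does not, the vector with blocks $-(\Theta\Lambda-\sigma I)^{-1}z$ and $1$ has Rayleigh quotient at most $\sigma+2\eta'$. Bisection on $\sigma$, normalization, and one product with $Q$ therefore give $y_\theta$ satisfying

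$$\big|\|y_\theta\|-1\big|\le\eta,\qquad y_\theta^T(B(\theta)-\rho(\theta)I)y_\theta\le\eta. \tag{4.1}$$

The cost is $\tilde O(n^2\beta+n\beta^2)$.

*The constraint.* We construct $y$ with

$$\tfrac12\le\|y\|\le2,\qquad y^TNy\le\eta,\qquad y^TMy\le\phi_*\|y\|^2+O(\eta). \tag{4.2}$$

If $y_0^TNy_0\le0$, take $y=y_0$.

Otherwise note that $\rho(\Theta)\le b^Tb-\Theta\delta^2\le-1$. Since $M$ is positive semidefinite, (4.1) forces $y_\Theta^TNy_\Theta<0$. Bisection on the sign of $y_\theta^TNy_\theta$ takes $O(\beta)$ steps. It gives $\theta_-<\theta_+$ with $\theta_+-\theta_-\le\eta\varepsilon^2$, and corresponding vectors with

$$y_-^TNy_->0\ge y_+^TNy_+ .$$

Since $\|N\|\le\varepsilon^{-2}$, the positive semidefinite form $B(\theta_+)-\rho(\theta_+)I$ is $O(\eta)$ at both vectors. Choose their signs so that $y_-^Ty_+\ge0$. On the segment joining them, the form remains $O(\eta)$ by convexity, and the norm remains in $[1/2,2]$. A further bisection on this segment gives $|y^TNy|\le\eta\varepsilon^2$. Now $y^TMy=y^TB(\theta_+)y-\theta_+y^TNy$ yields (4.2).

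Finally, increase the modulus of the last component of $y$ by $\zeta=\varepsilon/32$, obtaining $y'$. Then

$$y'^TNy'\le\eta-\delta^2\zeta^2<0.$$

Along this change the norm increases, and the Rayleigh quotient of $M$ has gradient at most $2\|M\|/\|y\|\le8$. The quotient therefore changes by at most $\varepsilon/4$. Thus $x=-(y'_1,\dots,y'_n)^T/y'_{n+1}$ is feasible, and $\phi(x)\le\phi_*+\varepsilon/4+O(\eta)\le\phi_*+\varepsilon$. $\square$

**REMARK 4.1.** *By Remark 2.1, the same tables handle the shifted matrices $A^TA+\lambda_LL^TL+\lambda_II$ of [21], for $0\le\lambda_L\le\Theta$ and any $\lambda_I$, with a small normwise backward error.*

## 5. Conclusions.

The results are as follows.

1. For a fixed number of bounded parameters and normalized data, one randomized reduction permits every member of an affine symmetric family to be diagonalized implicitly, to a prescribed backward error, in nearly quadratic bit complexity.
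2. For one parameter, the reduction takes the time of one classical eigendecomposition, up to logarithmic factors. In exact arithmetic it takes nearly matrix multiplication time and nearly quadratic storage, provided the spectrum is simple for some $t$ and finitely many values of $t$ are excluded.
3. After a reduction of $(A,L)$, normalized RTLS problems are solved to a prescribed error in the objective at nearly quadratic cost for each new $b$ and $\delta$, once $A^Tb$ is formed.

These are complexity results. The algorithms use modular and multiple-precision arithmetic, the tables are large, and no numerical experiments are reported. We leave open whether, for one parameter, nearly quadratic storage and a reduction in nearly matrix multiplication time can also be attained in finite precision.
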